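\documentclass[draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}

\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Speedup Versus Communication in Nonsmooth Strongly Convex Optimization: The Exact Exponent in Each Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ nodes each draw $T$ noisy subgradients of the same Lipschitz, strongly convex function on a convex body in $\mathbb{R}^d$, and may pool their information $R\le T$ times. We show that, for fixed $d$ and up to powers of $\log(nT)$, the minimax error is $n^{\theta}/(nT)$, where
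\[
\theta=\max_{m\in\{0,\dots,R\}}\Big(1-\frac md\Big)\Big(\frac{d}{d+2}\Big)^{R-m}.
\]
The lower bound holds for all randomized algorithms, with arbitrary local updates and unlimited messages. For $d\ge3$ the exponent is strictly larger than the one known for batched optimization of smooth functions. Without strong convexity, the minimax error in the same model is $T^{-1/2}n^{-\min\{1/2,\,R/d\}}$ up to logarithms, so the centralized exponent is reached after exactly $\lceil d/2\rceil$ exchanges.
\end{abstract}

\section{Introduction}

We study a network of $n$ nodes that must solve
\begin{align}
\underset{w\in\W}{\operatorname{minimize}}\ F(w),
\end{align}
where $\W\subset\mathbb{R}^d$ is convex and $F$ is strongly convex and Lipschitz, but need not be differentiable. Each node obtains $T$ noisy subgradients of $F$, as happens when the nodes process independent data streams from one distribution. We ask how much of the network's combined sample can be put to use when the nodes communicate only $R$ times.

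One processor attains error $O(1/T)$ by itself \cite{HazanKale}, and would attain $O(1/(nT))$ if it could make all $nT$ queries in sequence. For smooth objectives a network can approach the latter rate by mini-batching \cite{Dekel} or, under higher-order smoothness, by averaging local solutions \cite{ZDW}. For nonsmooth constrained problems, Tsianos and Rabbat \cite{TR} give the rate $O(\log(\sqrt nT)/T)$ for an algorithm that communicates at every iteration. That rate does not improve with $n$. They suggest that better rates may exist in the stochastic setting, and leave open the effect of making many updates between communications. We determine the best rate in fixed dimension, up to logarithms, for each number of communications.

The closest earlier work is that of Duchi, Ruan and Yun \cite{DRY}, in which queries are issued in $R$ non-adaptive batches. For smooth strongly convex functions with noisy gradients they obtain the exponent $(d/(d+2))^R$, and they observe that $O(d\log\log n)$ batches nearly recover the sequential rate. Doubly logarithmic round counts also occur for bandits \cite{Perchet}. Our model lets each node adapt its queries between communications. This is the intermittent communication model of \cite{Graph}, whose high-dimensional smooth case is treated in \cite{WBSS}; see \cite{Kluger} for recent results on smooth problems over sparse networks. For nonsmooth functions, parallel queries do not help when the dimension is very large \cite{Nem94,Graph,Bubeck}. Randomized smoothing \cite{DBW} does help in low dimension, but its guarantee reaches the centralized rate only after polynomially many rounds.

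We prove that, for fixed $d$ and up to logarithmic factors, the minimax error is $n^{\theta(d,R)}/(nT)$, where
\begin{align}\label{eq:theta}
\theta(d,R)=\max_{m\in\{0,\dots,R\}}\Big(1-\frac md\Big)\gamma^{R-m},\qquad \gamma=\frac d{d+2}.
\end{align}
Comparing consecutive terms shows that the maximum is attained at $m=\min\{R,\lceil d/2\rceil-1\}$. The best speedup over one processor is therefore $n^{R/d}$ as long as $R\le d/2$. After that, each round multiplies $\theta$ by $\gamma$. To our knowledge, three parts of this result are new. First, $\theta(d,R)>\gamma^R$ for all $d\ge3$ and $R\ge1$, so nonsmoothness costs a power of $n$. Second, the lower bound allows local adaptivity. Third, a matching algorithm exists in every fixed dimension and for every convex body $\W$, although sublevel sets may be very thin and of unknown orientation. The algorithm serves to establish the rate: its constants grow rapidly with $d$, and we do not propose it for practical use.

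Section~\ref{sec:model} defines the model and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} states both bounds and proves the upper one. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:convex} removes strong convexity, and Section~\ref{sec:future} lists open questions.

\section{Distributed Stochastic Convex Optimization}\label{sec:model}

\subsection{Assumptions}

The set $\W\subset\mathbb{R}^d$ is a known convex body, that is, a compact convex set with nonempty interior. We write $\Pi$ for the Euclidean projection onto $\W$, $w^*$ for a minimizer of $F$, and $F^*=F(w^*)$.

\begin{ass}\label{ass:sc}
$F$ is $\sigma$-strongly convex on $\W$.
\end{ass}

\begin{ass}\label{ass:oracle}
A query at $w\in\W$ returns a fresh random vector $\hat g$ whose law depends only on $w$, with $\Ex[\hat g]\in\partial F(w)$ and $\Ex\norm{\hat g}^2\le L^2$. The law is the same at all nodes. The nodes know $\sigma$ and $L$ and have no other access to $F$.
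\end{ass}

Assumption~\ref{ass:oracle} implies that $F$ is $L$-Lipschitz.

\subsection{Algorithms with $R$ Rounds}

Let $n\ge2$ and $1\le R\le T$. An \emph{$R$-round algorithm} fixes round lengths $T_1+\dots+T_R\le T$. In round $r$ each node makes up to $T_r$ queries. A query may depend on shared random bits, on all answers from earlier rounds, and on that node's own answers in the current round. At the end of a round the nodes share everything they know. After the last exchange they output $\hat w\in\W$, and the \emph{error} is $\Ex[F(\hat w)]-F^*$.

A lower bound in this model applies to $R$ scheduled steps of neighbor-to-neighbor communication on any graph. Conversely, on a connected graph one exchange can be carried out by flooding, in a number of hops equal to the diameter.

Throughout, $N=nT$ and $\ell=\lceil\log_2N\rceil$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$. We write $\abs K$ for volume, and $t\cdot K$ for the dilation of a centrally symmetric body about its own center. If $K\subseteq K'$ are centrally symmetric convex bodies and $t\ge1$, then $t\cdot K\subseteq t\cdot K'$. A \emph{box} is a rectangular box in any orientation.

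\subsection{Example: Bowls and Cones}

The following heuristic, which the proofs do not rely on, explains \eqref{eq:theta}. Suppose a round begins with $w^*$ known to lie in a ball of radius $\rho'$. A ball of radius $\rho$ around $w^*$ then receives about $N(\rho/\rho')^d$ queries. If the slope of $F$ in this ball is $\alpha$, its contents stay hidden provided that $N\alpha^2(\rho/\rho')^d\le1$, and the resulting error is $\alpha\rho$. Strong convexity requires $\alpha\ge\rho$, and convexity prevents the slope from increasing as we zoom in.

A quadratic bowl, with $\alpha=\rho$, keeps the hidden ball as large as possible. A cone, with constant $\alpha$, gives up radius but keeps its slope. The hardest function behaves like a bowl for $R-m$ rounds and like a cone for the last $m$.

\section{Algorithm}\label{sec:alg}

The algorithm tracks the sublevel sets
\begin{align}
K(\epsilon)=\{w\in\W: F(w)\le F^*+\epsilon\}.
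\end{align}
Rescale so that $L=1$ and $\sigma=2$. Then $\norm{w-w^*}^2\le F(w)-F^*\le\norm{w-w^*}$, so $K(1)=\W$. We say that a box $E$ \emph{fits} the level $\epsilon$ if
\begin{align}
K(\epsilon)\subseteq E\quad\text{and}\quad\abs E\le\Gamma\abs{K(\epsilon)}.
\end{align}
The constants we use are $\nu=2d(16d^2)^d$, $\Gamma=(\sqrt d\,\nu)^d$ and $\lambda=2d^{d+1}\Gamma$.

To \emph{probe} a box $D$, a node draws $z$ uniformly from $\lambda(\lambda+1)\cdot D$, queries $\Pi(z)$, and records $D$, $z$ and the answer. The subroutine \textsc{Halve}, constructed in Lemmas~\ref{lem:halve} and~\ref{lem:estimate}, takes a box $E$ that fits $\epsilon$ and a batch of probes. It returns a point of $K(\epsilon/2)$ and a box that fits $\epsilon/2$. The probes may come from a much larger box $D$, so one round can support many halvings.

The number of probes needed depends on the shapes of $E$ and $D$. For a convex body $K$ and $1\le j\le d$, let $h_j(K)$ be the largest radius of a $j$-dimensional Euclidean ball contained in $K$. Define
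\begin{align}\label{eq:I}
I(E,D)=\int_0^{h_1(E)}\prod_{j=1}^d\left(\frac{h_j(D)}{\max\{h_j(E),\min\{\rho,h_j(D)\}\}}\right)^{1/2}d\rho .
\end{align}
We will see that $b$ probes suffice if
\begin{align}\label{eq:test}
b\ge C_1\ell\max\{1,\ I(E,D)^2/\epsilon^2\},
\end{align}
where $C_1$ depends only on $d$.

Algorithm~\ref{alg} gives the procedure for $R\le\ell$. It uses $T'=\max\{1,\lfloor T/(2R)\rfloor\}$. The level $\epsilon_0$ is the smallest power of two that is at least $\min\{1,C_2\ell/T\}$, where $C_2\ge2$ is a large constant depending on $d$. If a step is undefined or would exceed the query budget, the algorithm outputs an arbitrary point of $\W$.

\begin{algorithm}[t]
\caption{Sublevel set tracking}\label{alg}
\begin{algorithmic}[1]
\State Each node $i$ starts with a box $D^{(i)}$ that fits level $1$
\For{$\epsilon=1,\frac12,\dots,2\epsilon_0$} \Comment{Local phase, at the start of round $1$}
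\State Node $i$ probes $D^{(i)}$ until \eqref{eq:test} holds with $E=D=D^{(i)}$
\State Node $i$ updates $D^{(i)}$ by \textsc{Halve}
\EndFor
\For{$r=1$ to $R$}
\State Each node $i$ probes $D^{(i)}$ $T'$ times; the nodes exchange all data
\State Form $\ell$ disjoint batches of $b=\lfloor nT'/\ell\rfloor$ of these probes
\State $D\gets D^{(1)}$, \ $E\gets D$, \ $\epsilon\gets\epsilon_{r-1}$
\While{$\epsilon>2^{-\ell}$ and \eqref{eq:test} holds}
\State Update $E$ by \textsc{Halve} with an unused batch; \ $\epsilon\gets\epsilon/2$
\EndWhile
\State $\epsilon_r\gets\epsilon$, and $D^{(i)}\gets E$ for all $i$
\EndFor
\State Output the last point returned by \textsc{Halve} at node $1$ (any point of $\W$ if there is none)
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

The next two theorems are our main result. In both, $n\ge2$, $1\le R\le T$ and $\theta=\theta(d,R)$.

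\begin{thm}\label{thm:upper}
For every convex body $\W\subset\mathbb{R}^d$ there is an $R$-round algorithm such that, under Assumptions~\ref{ass:sc} and~\ref{ass:oracle},
\begin{align}
\Ex[F(\hat w)]-F^*\lesssim\frac{L^2}{\sigma nT}\,n^{\theta}\log^5(nT).
\end{align}
\end{thm}

\begin{thm}\label{thm:lower}
Let $\W\subset\mathbb{R}^d$ be a ball of radius $L/(\sigma\sqrt{d+4})$. For every $R$-round algorithm there is an instance satisfying Assumptions~\ref{ass:sc} and~\ref{ass:oracle}, with additive Gaussian noise, on which
\begin{align}
\Ex[F(\hat w)]-F^*\gtrsim\frac{L^2}{\sigma nT}\Big(\frac n{\log n}\Big)^{\theta}.
\end{align}
\end{thm}

\textit{Remark 1:} With one final exchange, the best speedup is $n^{2/3}$ for $d=1$ and $n^{1/d}$ for $d\ge2$, up to logarithms. For $d=3$, the speedups after one, two and three rounds are $n^{1/3}$, $n^{3/5}$ and $n^{19/25}$.

\textit{Remark 2:} The constants do not depend on $R$, and $\gamma^R\le\theta\le\gamma^{R-d}$. For fixed $d$, error $O(L^2/(\sigma nT))$ therefore requires $R\ge\log\log n/\log(1+2/d)-O(1)$, however large $T$ is. That many rounds attain this error up to the factor $\log^5(nT)$.

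The rest of this section proves Theorem~\ref{thm:upper}. We may assume that $N$ exceeds a constant depending on $d$, since the normalized error is at most $1$. We may also assume $R\le\ell$, since $n^{\theta(d,\ell)}\lesssim1$.

\subsection{Properties of Sublevel Sets}

By John's theorem \cite{Ball}, every convex body $K$ contains an ellipsoid $\J$, its John ellipsoid, with $K\subseteq d\cdot\J$. The radii $h_j$ are monotone under inclusion, and for an ellipsoid they are the semi-axes in decreasing order. Hence
\begin{align}\label{eq:vol}
\abs K\asymp\prod_{j}h_j(K).
\end{align}
For a box, $h_j$ is comparable to the $j$th longest side. The box circumscribed about $\J$ along its principal axes lies in $\sqrt d\cdot\J$. In particular, John's theorem applied to $\W$ supplies a box that fits level $1$.

For any ellipsoid $\J$ and convex body $K$,
\begin{align}\label{eq:cone}
\J\subseteq K\ \text{ and }\ \abs K\le t\abs\J\quad\Longrightarrow\quad K\subseteq 2dt\cdot\J .
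\end{align}
To see this, map $\J$ to the unit ball. For $w\in K$, the cone with apex $w$ over the equatorial disc orthogonal to $w$ lies in $K$ and has volume at least $\norm w\abs\J/(2d)$.

Write $h_j(\epsilon)=h_j(K(\epsilon))$. For $\epsilon\le\epsilon'$, convexity gives $w^*+\frac\epsilon{\epsilon'}(K(\epsilon')-w^*)\subseteq K(\epsilon)$, so
\begin{align}\label{eq:radii}
\frac{\epsilon}{\epsilon'}h_j(\epsilon')\le h_j(\epsilon)\le h_j(\epsilon'),\qquad
\abs{K(\epsilon')}\le\Big(\frac{\epsilon'}{\epsilon}\Big)^d\abs{K(\epsilon)}.
\end{align}
Strong convexity is used only through
\begin{align}\label{eq:growth}
h_j(\epsilon)\le\sqrt\epsilon .
\end{align}
If $E$ fits $\epsilon$, then \eqref{eq:cone} gives $E\subseteq\lambda\cdot\J$ for the John ellipsoid $\J$ of $K(\epsilon)$. If also $D$ fits $\epsilon'\ge\epsilon$, it follows that
\begin{align}\label{eq:fit}
h_j(E)\asymp h_j(\epsilon),\qquad E\subseteq\lambda\cdot D,\qquad I(E,D)\asymp I(K(\epsilon),K(\epsilon')).
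\end{align}
For the last relation, note that the integrand in \eqref{eq:I} is nonincreasing. Changing the upper limit by a constant factor thus changes the integral by at most that factor.

\subsection{The Halving Step}

For a box $A\subseteq\W$, let $F(A)$ denote the mean of $F$ over $A$.

\begin{lemma}\label{lem:halve}
There is an integer $M=M(d)$ with the following property. Let $E$ fit $\epsilon$, and divide each side of $E$ into $M$ equal parts to form $M^d$ cells. Suppose that for each cell $A\subseteq\W$ we know a number $\hat F(A)$ with $|\hat F(A)-F(A)-\zeta|\le\epsilon/16$, where $\zeta$ is unknown but common to all cells. Then we can compute a point of $K(\epsilon/2)$ and a box that fits $\epsilon/2$.
\end{lemma}

\begin{IEEEproof}
Let $\J$ be the John ellipsoid of $K(\epsilon/8)$ and $\J_0$ its translate centered at the origin. By \eqref{eq:cone} and \eqref{eq:radii}, $E\subseteq\mu\cdot\J$ with $\mu=2d\Gamma(8d)^d$. Take $M\ge8\mu$. Two points of a cell then differ by a vector in $\frac14\cdot\J_0$, so every cell that meets $\frac12\cdot\J$ lies in $\J$.

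Keep the cells $A\subseteq\W$ with $\hat F(A)\le\min\hat F+\epsilon/4$, and let $S$ be the convex hull of their centers. A cell inside $\J$ has $\hat F(A)-\zeta\le F^*+3\epsilon/16$, while $\min\hat F-\zeta\ge F^*-\epsilon/16$. Hence every cell inside $\J$ is kept, and every kept cell has $F(A)\le F^*+\epsilon/2$. Jensen's inequality gives $S\subseteq K(\epsilon/2)$, and we return any kept center.

We also have $\frac12\cdot\J\subseteq S+\frac14\cdot\J_0$. Comparing support functions gives $\frac14\cdot\J\subseteq S$. If $\J'$ is the John ellipsoid of $S$, then
\[
\abs{K(\epsilon/2)}\le(4d)^d\abs\J\le(16d)^d\abs S\le(16d^2)^d\abs{\J'}.
\]
By \eqref{eq:cone}, $K(\epsilon/2)\subseteq\nu\cdot\J'$. The box circumscribed about $\nu\cdot\J'$ has volume at most $\Gamma\abs{\J'}\le\Gamma\abs{K(\epsilon/2)}$, so it fits $\epsilon/2$.
\end{IEEEproof}

\subsection{Bounding the Estimation Error}

Differences of cell means are integrals of the gradient along a flow. Moving one thin cell straight onto another would use too few of the probes. We therefore spread the cell out before moving it.

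\begin{lemma}\label{lem:estimate}
Let $E$ fit $\epsilon$ and let $D$ fit $\epsilon'\ge\epsilon$. Take $b$ independent probes of fixed boxes that fit $\epsilon'$. If $C_1$ is large enough and \eqref{eq:test} holds, then with probability at least $1-N^{-3}$ these probes yield the numbers required in Lemma~\ref{lem:halve}.
\end{lemma}

\begin{IEEEproof}
The maps $\Pi$ and $\tilde F=F\circ\Pi$ are Lipschitz on $\mathbb{R}^d$, so both are differentiable at almost every $z$. For such $z$ and any $g\in\partial F(\Pi(z))$, the function $\tilde F-\langle g,\Pi\rangle$ is minimized at $z$. Therefore
\begin{align}\label{eq:chain}
\nabla\tilde F(z)=\Pi'(z)^{\top}g,\qquad\norm{\Pi'(z)}\le1 .
\end{align}
We do not need $\tilde F$ to be convex.

Let $D$ have unit axes $v_j$ and half-sides $H_j$, and let $Y$ be uniform on $[-1,1]^d$. The vector $Z_\rho=\sum_j\min\{\rho,H_j\}Y_jv_j$ is uniform on a box $D_\rho$ with $h_j(D_\rho)\asymp\min\{\rho,h_j(D)\}$. Fix a cell $A\subseteq\W$ with center $a$, and let $U$ be uniform on $A-a$ and independent of $Y$. Put $\bar\rho=h_1(E)$ and let $e$ be the center of $E$.

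Define a random path $\xi_t$ in two stages. First follow $a+U+Z_\rho$ as $\rho$ goes from $0$ to $\bar\rho$. Then move $a$ straight to $e$ at unit speed, which takes time at most $\bar\rho$. The path has speed at most $\sqrt d$, and by \eqref{eq:fit} it stays in $(\lambda+1)\cdot D$. The law of its endpoint does not depend on $A$, so neither does $\zeta=-\Ex\tilde F(e+U+Z_{\bar\rho})$.

Let $q_t$ be the density of $\xi_t$. In the first stage, \eqref{eq:vol} and the monotonicity of $h_j$ give
\begin{align}\label{eq:density}
q_\rho(z)=\frac{\abs{A\cap(z-D_\rho)}}{\abs A\abs{D_\rho}}
\lesssim\prod_j\frac{\min\{h_j(A),h_j(D_\rho)\}}{h_j(A)h_j(D_\rho)}
\asymp\prod_j\frac1{\max\{h_j(E),\min\{\rho,h_j(D)\}\}} .
\end{align}
In the second stage the same bound holds with $\rho=\bar\rho$. Since each $\xi_t$ has a density, almost surely $\tilde F$ is differentiable at $\xi_t$ for almost every $t$. Integrating along the path,
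\[
F(A)+\zeta=\int\langle\nabla\tilde F(z),V(z)\rangle\,dz,\qquad
V(z)=-\int q_t(z)\,\Ex[\dot\xi_t\mid\xi_t=z]\,dt .
\]
The field $V$ does not depend on $F$. Minkowski's inequality gives $\norm V_{L^2}\le\sqrt d\int\norm{q_t}_\infty^{1/2}dt$. By \eqref{eq:density}, and because the integrand in \eqref{eq:I} is nonincreasing, $\abs D\norm V_{L^2}^2\lesssim I(E,D)^2$.

By \eqref{eq:fit}, the point $z$ of each probe has a known density $p$ with $p\gtrsim1/\abs D$ on $(\lambda+1)\cdot D$. By \eqref{eq:chain}, the variable $\langle\hat g,\Pi'(z)V(z)\rangle/p(z)$ has mean $F(A)+\zeta$. Its second moment is at most some $v\lesssim I(E,D)^2$. Let $\hat F(A)$ be the median of the means of $k$ equal groups of these variables \cite{NY}. By the inequalities of Chebyshev and Hoeffding, its error exceeds $2\sqrt{v/\lfloor b/k\rfloor}$ with probability at most $e^{-k/8}$. Choose $k\asymp\ell$ with $M^de^{-k/8}\le N^{-3}$, and then choose $C_1$ large.
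\end{IEEEproof}

\subsection{Analysis of One Round}

Each call of \textsc{Halve} uses fresh probes, and there are at most $(n+1)\ell\le2N^2$ distinct calls. Applying Lemma~\ref{lem:estimate} conditionally on the earlier calls, all of them succeed with probability at least $1-2/N$. Failure adds at most $2/N$ to the error, so from now on we assume success. The output then lies in $K(\epsilon_R)$.

Since $I(E,E)=h_1(E)\lesssim\sqrt\epsilon$, a local halving costs $O(\ell/\epsilon)$ queries. The local phase thus uses at most $T/2$ queries when $C_2$ is large, and it is empty when $T<2R$. In either case the budget $T$ is respected.

The pooled batches have size $b\gtrsim N/\ell^2$. If $\epsilon_r>2^{-\ell}$, then round $r$ ended because \eqref{eq:test} failed. By \eqref{eq:fit}, there is a deterministic $N_*\asymp N/\ell^5$, with $N_*\le N$, such that in this case
\begin{align}\label{eq:stop}
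I(K(\epsilon_r),K(\epsilon_{r-1}))>(1+d\ell)\Lambda_r,\qquad\text{where }\Lambda_r=\sqrt{N_*}\,\epsilon_r .
\end{align}

\begin{lemma}\label{lem:round}
If $\epsilon_r>2^{-\ell}$, then either $\Lambda_r\le h_1(\epsilon_{r-1})$ or
\begin{align}\label{eq:phi}
\sum_{j=1}^d\phi_{j,r}\ge1,\qquad\text{where }\phi_{j,r}=\frac{\log\big(h_j(\epsilon_{r-1})/h_j(\epsilon_r)\big)}{2\log\big(\Lambda_r/h_j(\epsilon_r)\big)}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Suppose both alternatives fail. Fix $j$ and abbreviate $h=h_j(\epsilon_r)$, $H=h_j(\epsilon_{r-1})$ and $\phi=\phi_{j,r}$. Then $h\le H<\Lambda_r$, so $0\le2\phi<1$. For $0<\rho\le\Lambda_r$ we claim that
\[
\frac H{\max\{h,\min\{\rho,H\}\}}\le\Big(\frac{\Lambda_r}\rho\Big)^{2\phi}.
\]
Equality holds at $\rho=h$. The left side is constant for $\rho\le h$, decays like $1/\rho$ on $[h,H]$, and equals $1$ afterwards, which proves the claim.

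Multiplying over $j$, the integrand in \eqref{eq:stop} is at most $\Lambda_r/\rho$. By \eqref{eq:radii} it is also at most $(\epsilon_{r-1}/\epsilon_r)^{d/2}\le e^{d\ell}$. The integral is therefore at most
\[
\int_0^{\Lambda_r}\min\{e^{d\ell},\Lambda_r/\rho\}\,d\rho=(1+d\ell)\Lambda_r ,
\]
which contradicts \eqref{eq:stop}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\epsilon_R\le1/N_*$ we are done. Otherwise \eqref{eq:stop} holds in every round, and the numbers $x_r=\log(N_*\epsilon_r)$ are positive and nonincreasing. We claim that $x_R\le\theta x_0$.

For $d=1$, the left side of \eqref{eq:stop} is $\sqrt{h_1(\epsilon_r)h_1(\epsilon_{r-1})}\le(\epsilon_r\epsilon_{r-1})^{1/4}$. This gives $x_r\le x_{r-1}/3$, and $\theta(1,R)=3^{-R}$.

For $d\ge2$, put $s_{j,r}=2\log(\Lambda_r/h_j(\epsilon_r))$. By \eqref{eq:radii}, $s_{j,r}$ is nonincreasing in $r$, and by \eqref{eq:growth}, $s_{j,r}\ge x_r$. The first alternative of Lemma~\ref{lem:round} implies $x_r\le x_{r-1}/2$. The second reads
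\begin{align}\label{eq:step}
\sum_{j=1}^d\left[\frac{x_{r-1}-x_r}{s_{j,r}}-\frac12\Big(\frac{s_{j,r-1}}{s_{j,r}}-1\Big)\right]\ge1 .
\end{align}
The claim now follows from Lemma~\ref{lem:recursion} in the Appendix, which shows that shrinking different axes in different rounds cannot slow the algorithm down beyond \eqref{eq:theta}.

Finally, $\epsilon_0\lesssim\ell/T$ gives $N_*\epsilon_0\lesssim n$. Hence $\epsilon_R\le(N_*\epsilon_0)^\theta/N_*\lesssim n^\theta\ell^5/N$, which proves Theorem~\ref{thm:upper}.

\section{The Lower Bound}\label{sec:lower}

We hide the minimizer in a random sequence of nested balls. Nested constructions were used to bound adaptivity in \cite{STU,DRY}. What we add is the change from bowls to cones, and a change of measure that controls local adaptivity.

Rescale so that $\sigma=1$, $L^2=d+4$ and $\W$ is the unit ball. The oracle will return $g(w)$ plus standard Gaussian noise, where $g(w)\in\partial F(w)$ and $\norm{g(w)}\le2$. Let $\kappa=n/\log n$ and $\chi=26d$.

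If $\kappa^\theta<(3\chi)^d$, it suffices to prove the classical bound $1/N$. Take $F(w)=\frac12\norm{w\pm\eta e_1}^2$ with $\eta=1/(4\sqrt N)$. The two transcripts have Kullback--Leibler divergence at most $2N\eta^2=1/8$, hence total variation distance at most $1/4$. So one of the two functions has error $\gtrsim\eta^2$. From now on assume $\kappa^\theta\ge(3\chi)^d$.

\subsection{The Hard Functions}

Let $m=\min\{R,\lceil d/2\rceil-1\}$ and $q=R-m$. Let $C_0\ge1$ be a constant to be chosen at the end; until then, hidden constants do not depend on it. Define radii $\rho_r$ and slopes $\alpha_r$ by
\begin{align}
\alpha_r^2=\rho_r^2&=\frac{2^{r-q}\kappa^{\gamma^r}}{C_0N}&&(0\le r\le q),\\
\alpha_r=\alpha_q,\qquad\rho_r&=\rho_{r-1}\kappa^{-\gamma^q/d}&&(q<r\le R).
\end{align}
For $1\le r\le q$ we have $\rho_r/\rho_{r-1}=\sqrt2\,\kappa^{-\gamma^r/d}$. Since $\gamma^q\ge\theta$, every ratio $\rho_r/\rho_{r-1}$ lies between $\kappa^{-1/d}$ and $1/(2\chi)$. Also $\rho_r\le\alpha_r\le\alpha_0$. The quantity $N\alpha_r^2(\rho_r/\rho_{r-1})^d$ equals $2^{r-q+d/2}/C_0$ for $r\le q$ and $1/C_0$ for $r>q$. Thus
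\begin{align}\label{eq:params}
\sum_{r=1}^RN\alpha_r^2\Big(\frac{\rho_r}{\rho_{r-1}}\Big)^d\lesssim\frac1{C_0},\qquad
T\alpha_0^2\le\frac1{C_0\log n},\qquad
\alpha_R\rho_R=\frac{\kappa^\theta}{C_0N}.
\end{align}

Let $u_0,\dots,u_{R-1}$ be uniform in the unit ball and let $u_R$ be uniform on $\{\pm e_1\}$, all independent. Set $c_0=0$ and $c_{r+1}=c_r+\rho_ru_r$. Then $\norm{c_k-c_r}\le\frac32\rho_r$ for $k>r$. Put $\alpha_{R+1}=\alpha_R$ and, for $1\le r\le R+1$, define
\[
a_r=2\sum_{k=r}^{R+1}\alpha_k\le6d\,\alpha_r,\qquad\beta_r=3\sum_{k=1}^{r-1}a_k\rho_k .
\]
The bound on $a_r$ holds because the slopes at least halve up to index $q$, and $m+1\le d$. The objective is
\begin{align}
F=\max_{1\le r\le R+1}f_r,\qquad f_r(w)=\tfrac12\norm{w-c_r}^2+a_r\norm{w-c_r}+\beta_r .
\end{align}
It is $1$-strongly convex. Let $k$ be the least index attaining the maximum at $w$, and set
\[
g(w)=w-c_k+a_k\frac{w-c_k}{\norm{w-c_k}},
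\]
with $0/0=0$. Then $g(w)\in\partial F(w)$ and $\norm{g(w)-w}\lesssim\alpha_0$. For large $C_0$ we therefore have $\norm g\le2$ on $\W$, and $c_{R+1}\in\W$.

\begin{lemma}\label{lem:hard}
For $1\le r\le R$, let $\B_r$ be the closed ball of radius $\chi\rho_r$ around $c_r$.
\begin{enumerate}
\item Outside $\B_r$, the field $g$ is determined by $c_1,\dots,c_r$.
\item On $\B_r$ we have $\norm g\lesssim\alpha_r$.
\item For all $w\in\W$ we have $F(w)-F^*\ge2\alpha_R\norm{w-c_{R+1}}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $k\le R$ and $t=\norm{w-c_k}$. Using $\norm{w-c_{k+1}}\le t+\rho_k$ and $a_k-a_{k+1}=2\alpha_k\ge2\rho_k$, we get
\[
f_{k+1}(w)-f_k(w)\le\rho_kt+\tfrac12\rho_k^2+a_{k+1}\rho_k-2\alpha_kt+3a_k\rho_k
\le4a_k\rho_k-\alpha_kt\le\alpha_k(24d\rho_k-t).
\]
If $w\notin\B_r$ and $k\ge r$, then $t>(\chi-\frac32)\rho_r\ge24d\rho_k$. So no index above $r$ attains the maximum at $w$, which proves the first part.

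If $t\le2\rho_k$, then $f_k(w)\le2\rho_k^2+2a_k\rho_k+\beta_k<\beta_{k+1}\le f_{k+1}(w)$, because $a_k>2\rho_k$. This applies to all $k<r$ when $w\in\B_r$, since then $t\le\frac32\rho_k+\chi\rho_r\le2\rho_k$. So on $\B_r$ the maximizing index is at least $r$, and $\norm{g(w)}\le(\chi+\frac32)\rho_r+a_r\lesssim\alpha_r$.

The same inequality applies to all $k\le R$ at $w=c_{R+1}$. Hence $F(c_{R+1})=\beta_{R+1}$, and the third part follows from $F\ge f_{R+1}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathbb{P}$ be the joint law of the centers, the algorithm's random bits and the transcript. Let $\mathbb{Q}$ be the corresponding law when, in round $r$, the oracle's mean is replaced by
\[
g^r(w)=g(w)\mathbf 1\{w\notin\B_r\}.
\]
By Lemma~\ref{lem:hard}, $g^r$ is determined by $c_1,\dots,c_r$, and $\norm{g^r(w)-w}\le\delta$ for some deterministic $\delta\lesssim\alpha_0$.

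We first bound the $\mathbb{Q}$-probability that a given query of a given node in round $r$ lands in $\B_r$. Condition on the random bits, the earlier rounds and $c_1,\dots,c_{r-1}$. Under $\mathbb{Q}$ these are independent of $u_{r-1}$, so $c_r$ remains uniform in a ball of radius $\rho_{r-1}$. Consider the reference experiment in which the node's query at $w$ is answered with mean $w$ throughout the round. There its queries are independent of $c_r$, and each lands in $\B_r$ with probability at most
\[
\pi_r=(\chi\rho_r/\rho_{r-1})^d .
\]

The node sees only its own answers during the round. Their likelihood ratio $Z$ with respect to the reference experiment is a product of at most $T$ Gaussian likelihood ratios, each with a mean shift of norm at most $\delta$. Successive conditioning gives $\Ex_{\rm ref}[Z^p]\le\exp(p^2T\delta^2/2)$ for $p\ge1$. Take $p=1+\log n$. By H\"older's inequality, the probability in question is at most
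\[
\pi_r^{1-1/p}\exp(pT\delta^2/2)\lesssim\pi_r ,
\]
where we used $\pi_r\ge1/\kappa\ge e^{-p}$ and \eqref{eq:params}.

The chain rule for relative entropy, Lemma~\ref{lem:hard} and \eqref{eq:params} now give
\[
\mathrm{KL}(\mathbb{Q}\,\|\,\mathbb{P})
=\frac12\,\Ex_{\mathbb{Q}}\sum_{r=1}^R\ \sum_{w\text{ queried in round }r}\norm{g(w)}^2\mathbf 1\{w\in\B_r\}
\lesssim\sum_{r=1}^RN\alpha_r^2\pi_r\lesssim\frac1{C_0}.
\]
Choose $C_0=C_0(d)$ so that this divergence is at most $1/8$. By Pinsker's inequality, $\mathbb{P}$ and $\mathbb{Q}$ differ by at most $1/4$ on every event.

Under $\mathbb{Q}$, the pair $(\hat w,c_R)$ is independent of $u_R$. So $\norm{\hat w-c_{R+1}}\ge\rho_R$ has probability at least $1/2$ under $\mathbb{Q}$, and at least $1/4$ under $\mathbb{P}$. By Lemma~\ref{lem:hard}, the error averaged over the centers is at least $\alpha_R\rho_R/2=\kappa^\theta/(2C_0N)$. Some choice of centers has at least this error, which proves Theorem~\ref{thm:lower}.

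\section{Extension to General Convex Objectives}\label{sec:convex}

Without strong convexity only the cone phase remains, and a bounded number of rounds suffices.

\begin{thm}\label{thm:convex}
Replace Assumption~\ref{ass:sc} by the requirement that $F$ be convex and $\W$ have diameter at most $\Delta$. Let $n\ge2$, $1\le R\le T$ and $\vartheta=\max\{0,\frac12-\frac Rd\}$. For every such $\W$, some $R$-round algorithm has error
\[
\lesssim\frac{L\Delta}{\sqrt{nT}}\,n^{\vartheta}\log^{5/2}(nT).
\]
If $\W$ is a ball of diameter $\Delta$, every $R$-round algorithm has worst-case error
\[
\gtrsim\frac{L\Delta}{\sqrt{nT}}\Big(\frac n{\log n}\Big)^{\vartheta}.
\]
\end{thm}

\begin{IEEEproof}
For the upper bound, rescale to $L=\Delta=1$. We may assume that $N$ is large and $R\le d\le\ell$. Again $K(1)=\W$, and $h_j(\epsilon)\le1$ replaces \eqref{eq:growth}. A local halving now costs $O(\ell/\epsilon^2)$ queries, so we run Algorithm~\ref{alg} with $\epsilon_0$ the smallest power of two that is at least $\min\{1,\sqrt{C_2\ell/T}\}$. Then $\Lambda_0\lesssim\sqrt n$. Lemmas~\ref{lem:halve}--\ref{lem:round} used only convexity.

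If $\Lambda_R\le1$ we are done. Otherwise \eqref{eq:phi} holds in every round. Let $t_j=\log(h_j(\epsilon_0)/h_j(\epsilon_R))$. By \eqref{eq:radii}, $t_j\le\log(\Lambda_0/\Lambda_R)$, and the denominator of each $\phi_{j,r}$ is at least $2\log(\Lambda_R/h_j(\epsilon_R))\ge2(\log\Lambda_R+t_j)$. Summing \eqref{eq:phi} over the rounds,
\[
R\le\sum_{j=1}^d\frac{t_j}{2(\log\Lambda_R+t_j)}\le\frac d2\Big(1-\frac{\log\Lambda_R}{\log\Lambda_0}\Big).
\]
Thus $R<d/2$ and $\Lambda_R\le\Lambda_0^{1-2R/d}\lesssim n^\vartheta$, as required.

For the lower bound, scaling shows that it suffices to bound the error divided by $L\Delta$ on a ball of any radius. Suppose $R<d/2$ and $\kappa^\theta\ge(3\chi)^d$. Then the functions of Section~\ref{sec:lower} have $q=0$. Restrict them to the ball of radius $2\rho_0$ around the origin, which contains their minimizers. The error is $\gtrsim\rho_0^2\kappa^{-R/d}$ and $L\Delta\asymp\rho_0\asymp\sqrt{\kappa/N}$, so the ratio is $\gtrsim\kappa^\vartheta/\sqrt N$. In all other cases $\kappa^\vartheta\lesssim1$. The two quadratics of Section~\ref{sec:lower}, restricted to the ball of radius $2\eta$, then give a ratio $\gtrsim1/\sqrt N$.
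\end{IEEEproof}

\section{Future Work}\label{sec:future}

We have found the power of $n$ that $R$ exchanges can gain in nonsmooth stochastic optimization, for fixed dimension and a common oracle. Logarithmic factors remain between the bounds. In particular, we do not know whether $O(\log\log n)$ rounds give error $O(L^2/(\sigma nT))$ with no logarithmic loss in every fixed dimension.

Two further questions lie outside our analysis. One is the tradeoff when $d$ grows with $n$, where our constants are too large to be informative. The other concerns nodes with different local objectives, as in the batch setting of \cite{TR}. With noisy subgradients our lower bound still applies there, but the local phase of the algorithm does not.

\section*{Appendix}

\begin{lemma}\label{lem:recursion}
Let $d\ge2$ and $x_0\ge\dots\ge x_R>0$. For $1\le j\le d$, let $s_{j,0}\ge\dots\ge s_{j,R}$ satisfy $s_{j,r}\ge x_r$. Suppose that for each $1\le r\le R$, either $x_r\le x_{r-1}/2$ or \eqref{eq:step} holds. Then $x_R\le\theta(d,R)\,x_0$.
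\end{lemma}

\begin{IEEEproof}
The function $\psi(t)=\log\frac{d+1+t}{d+1-t}$ is convex on $[0,d+1)$ and vanishes at $0$. Hence $\psi(a+1)\ge(a+1)\psi(1)$, that is,
\begin{align}\label{eq:convexity}
\frac{d+a+2}{d-a}\ge\gamma^{-(a+1)}\qquad(0\le a<d).
\end{align}
The maximum in \eqref{eq:theta} is attained at some $m\le\lceil d/2\rceil-1\le d-2$. Taking $a=m$ in \eqref{eq:convexity} gives $\theta(d,r-1)\le\gamma^r(d+m+2)/d\le2\gamma^r$.

We use induction on $R$, the case $R=0$ being trivial. If $x_r\le x_{r-1}/2$ for some $r$, apply the induction hypothesis before and after this step:
\[
x_R\le\tfrac12\theta(d,R-r)\,\theta(d,r-1)\,x_0\le\gamma^r\theta(d,R-r)\,x_0\le\theta(d,R)\,x_0 .
\]
So we may assume that \eqref{eq:step} holds for every $r$. By homogeneity we may also assume $x_0=1$.

\emph{Averaging over the axes.} Put $b_{j,r}=\max\{1,1/s_{j,r}\}$. These numbers are nondecreasing in $r$, with $b_{j,0}=1$ and $b_{j,r}\le1/x_r$. Moreover,
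\[
\frac{s_{j,r-1}}{s_{j,r}}-1\ge\frac{b_{j,r}}{b_{j,r-1}}-1\ge x_{r-1}(b_{j,r}-b_{j,r-1}).
\]
The $j$th term of \eqref{eq:step} is therefore at most $(x_{r-1}-x_r)b_{j,r}-\frac12x_{r-1}(b_{j,r}-b_{j,r-1})$, which is linear in the $b$'s. Let $B_r=\frac1d\sum_jb_{j,r}$ and $y_r=x_rB_r\in(0,1]$. Averaging over $j$ gives
\begin{align}
y_r\le Y_r(B_r),\qquad\text{where }Y_r(B)=y_{r-1}-\frac1d+\frac{x_{r-1}}2(B-B_{r-1}).
\end{align}

\emph{An invariant.} Let $Q$ be the piecewise linear function on $[1,\infty)$ that interpolates the values $Q(\gamma^{-k})=k$, $k=0,1,\dots$. It is increasing and concave, and $B\ge\gamma^{-Q(B)}$. We claim that
\begin{align}\label{eq:invariant}
Q(B_r)\ge r-d(1-y_r).
\end{align}
This holds at $r=0$. Assume it at $r-1$ and put $a=d(1-y_{r-1})\in[0,d)$. The affine function $Y_r$ takes the value $1$ at
\[
B^*=B_{r-1}\frac{d+a+2}{d-a}\ge\gamma^{-(r-1-a)}\gamma^{-(a+1)}=\gamma^{-r},
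\]
where we used \eqref{eq:convexity}. So the inequality $Q(B)\ge r-d(1-Y_r(B))$ holds at $B=B^*$. It holds at $B=B_{r-1}$ by assumption, and between these points by concavity. This proves \eqref{eq:invariant} if $B_r\le B^*$. If $B_r>B^*$, then $Q(B_r)\ge r$, and \eqref{eq:invariant} follows from $y_r\le1$.

\emph{Conclusion.} If $B_R\ge\gamma^{-R}$, then $x_R\le1/B_R\le\gamma^R\le\theta(d,R)$. Otherwise $B_R\in[\gamma^{-k},\gamma^{-k-1}]$ for some $0\le k<R$, and \eqref{eq:invariant} gives
\[
x_R=\frac{y_R}{B_R}\le\frac{1-(R-Q(B_R))/d}{B_R}.
\]
On this interval the right side is affine in $1/B_R$, so it is largest at an endpoint. The endpoint values are the terms $m=R-k$ and $m=R-k-1$ of \eqref{eq:theta}.
\end{IEEEproof}

\end{document}
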